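# On Passing from Approximate to Exact Solutions of Linear Inequalities

Claude

*Autonomous unpublished manuscript*

Hoffman's theorem attaches to a consistent system $Ax\le b$ a constant $c$ such that every $x$ lies within $c\,|(Ax-b)^+|$ of a solution. We show that, for real data with normalized rows, an exact solution at most $1+\varepsilon$ times as far from $x$ as the nearest one can be computed in a number of arithmetic operations polynomial in the dimensions and in $\log(c/\varepsilon)$. The constant need only be valid for the one right-hand side $b$, and need not be known. With random choices, the expected count is nearly linear in the number of inequalities. Under corresponding hypotheses, the method also applies to linear programs and to unions of polyhedra.

## 1. Introduction

A numerical method applied to a consistent system

$$A_i\cdot x=a_{i1}x_1+\dots+a_{in}x_n\le b_i\qquad(i=1,\dots,m)\tag{1}$$

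usually halts at a vector that violates some inequalities slightly. Hoffman¹ proved that a true solution then lies within a constant $c$ times the largest violation. His theorem does not say what it costs to reach that solution. The usual finishing procedures need an accuracy dictated by the smallest nonzero slack or by the length of the data,² and $c$ controls neither. Our aim is to show that Hoffman's constant bounds this cost as well as the distance.

Earlier bounds of this kind rest on a much stronger hypothesis. Tardos³ solved (1), for integral $A$, in a number of operations polynomial in the length of $A$. Vavasis and Ye⁴ allowed real $A$ and replaced the length by $\log\bar\chi(A)$. Later work obtained such bounds from arbitrary approximate solvers, and for the best scaling of the rows.⁵ But $\bar\chi(A)$ is the largest Hoffman constant, with distances measured between slack vectors, over *all* right-hand sides and *all* ways of reversing some of the inequalities.⁶ We use only the constant of the given system. As far as polynomial solvability of (1) is concerned, this contains the results just quoted, and $c$ can equal 1 while $\bar\chi$ is arbitrarily large under every scaling (section 3). Those results also cover optimization, for which we need a further hypothesis (section 4).

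Two other methods are close to ours. The interior point method of Allamigeon, Dadush, Loho, Natura and Végh⁷ is governed by the straight line complexity of the central path. We expect that some bound polynomial in $m$ and $\log c$ could be drawn from their theory, although we know of no such statement. Their iteration bound, however, is at least of order $m^{3/2}$, whereas our randomized method takes $O(n\log((m+n)c))$ rounds on average. Clarkson's sampling⁸ is the standard way to obtain a count nearly linear in $m$. It works by solving subsystems, and these do not inherit the constant $c$.

We prove the main theorem for the maximum norm, and then take up other norms and other systems.

## 2. The Main Theorem

**Definitions.** We write $|\cdot|$, $|\cdot|_1$, $|\cdot|_2$ for the maximum, sum and Euclidean norms. An empty vector has norm 0. A subscript $J$ selects the rows or coordinates in $J$. After dividing (1) by a positive number, we assume

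$$|A_i|_1\le1\qquad(i=1,\dots,m).\tag{2}$$

Let $\Omega$ be the set of solutions of (1), and put

$$s(y)=b-Ay,\qquad r(y)=|(Ay-b)^+|,\qquad d(y)=\min_{p\in\Omega}|y-p|.$$

By (2), $|s(y)-s(z)|\le|y-z|$, and so $r\le d$. A number $c\ge1$ is an *error constant* of (1) if

$$d(y)\le c\,r(y)\quad\text{for all }y.\tag{3}$$

Hoffman's theorem says that every consistent system has one.

An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers, or the toss of a fair coin.

**Theorem 1.** *Let (1) be a consistent system with real data satisfying (2), and let $c$ be an error constant of it. From $A$, $b$, $x$ and $0<\varepsilon\le1$, without knowledge of $c$, one can compute an exact solution $x_0$ of (1) with*

$$|x-x_0|\le(1+\varepsilon)\,d(x)\le(1+\varepsilon)\,c\,|(Ax-b)^+|.$$

*For a fixed polynomial $P$, this can be done*

*(a) deterministically, in $m^2\,P(n,\log(2mc/\varepsilon))$ operations;*

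*(b) with random choices, in an expected number $m\,P(n,\log(2mc/\varepsilon))$ of operations.*

*For rational data, the numbers occurring in (a) have length polynomial in the length of the input and $\log c$.*

Thus (1) is solvable in strongly polynomial time on any class of consistent rational systems for which $\log c$ is bounded by a polynomial in $m$ and $n$.

The plan of the proof is due to Tardos: recenter by least squares, solve approximately, and set aside an inequality that is plainly slack. The new point is to recenter only in those coordinates that the remaining inequalities determine well. The step is then so short that the inequalities set aside stay satisfied, and (3) can always be applied to the whole system. Lemma 1 is a form of iterative refinement,² and lemma 2 uses the determinant search of rank-revealing factorizations.⁹

**Lemma 1.** *Let $t>0$, $t\ge r(z)$, $0<\eta\le1$, and let $R$ be a positive integer. In $m$ times a polynomial in $n$ and $\log(2R/\eta)$ operations, one can either establish that $d(z)>Rt$, or find $y$ with*

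$$|y-z|\le\min\{Rt,\ d(z)\},\qquad r(y)\le\eta t.$$

*Proof.* Put $\beta_i=\min\{s_i(z)/t,\ R\}$, so that $-1\le\beta_i\le R$. Let $h$ be the largest power of $1/2$ not exceeding $\eta/(4nR)$. By bisection, round the entries of $A$ and $\beta$ to multiples of $h$, with errors at most $h$, obtaining $\tilde A$ and $\tilde\beta$. Minimize $|u|$ subject to

$$|u|\le R,\qquad \tilde A_i\cdot u\le\tilde\beta_i+(nR+1)h\quad(i=1,\dots,m).\tag{4}$$

This is a linear program whose coefficients have $O(\log(2nR/\eta))$ bits. The ellipsoid method solves it within the stated count, since a violated constraint can be found by examining the constraints in turn.¹⁰

If $p\in\Omega$ and $|p-z|\le Rt$, then $u=(p-z)/t$ satisfies $Au\le\beta$ by (2), and hence satisfies (4). So if (4) is inconsistent, $d(z)>Rt$. Otherwise take a minimizer $u$ and put $y=z+tu$. The same observation gives the bound on $|y-z|$. Finally,

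$$A_i\cdot u\le\beta_i+2(nR+1)h\le s_i(z)/t+\eta,$$

so $r(y)\le\eta t$. ∎

Now fix a positive integer $C$, to be thought of as a guess at $c$, and set

$$N=m+n,\qquad\gamma=\frac1{8N^2C},\qquad K=128N^4C.$$

**Lemma 2.** *Let $J$ be a set of rows. In $O(mn^2+n^3\log(NC))$ operations one can find a set $T$ of columns such that the space $V$ of vectors supported on $T$ satisfies*

$$|u|\le(2/\gamma)\,|A_Ju|_2\quad\text{for all }u\in V,\tag{5}$$

$$\min_{u\in V}|A_J(w-u)|_2\le2n\gamma\,|w|\quad\text{for all }w\in\mathbb R^n.\tag{6}$$

*Proof.* Begin with $T$ empty. If a column of $A_J$ is at Euclidean distance more than $2\gamma$ from the span of the columns in $T$, add it. If a column in $T$ is at distance less than $\gamma/2$ from the span of the others in $T$, remove it.

Let $D(T)$ be the Gram determinant of the columns in $T$, divided by $\gamma^{2|T|}$. It starts at 1, and each change multiplies it by more than 4. By Hadamard's inequality it never exceeds $(m/\gamma^2)^n$. So the process ends after $O(n\log(NC))$ changes.

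The squared distances needed, or their reciprocals, are up to sign the diagonal entries of $A_J^{\mathsf T}A_J$ after principal pivoting on $T$. Each change therefore costs one pivot, or $O(n^2)$ operations.

At the end, $|A_Ju|_2\ge|u_j|\gamma/2$ for $u\in V$ and $j\in T$, which is (5). Replacing each column outside $T$ by its projection on the span of those in $T$ gives (6). ∎

Say that $G\subset J$ *represents* $J$ if $|A_Ju|_2\le N|A_Gu|_2$ for all $u\in V$. In particular, $J$ represents itself. For such a $G$ and a given point $y$, let $z_G$ be the point of $y+V$ that minimizes $|s_G|_2$. It is unique by (5).

**Lemma 3.** *If $G$ represents $J$, then for every $z\in y+V$ and every $w\in\mathbb R^n$,*

$$|s_J(z_G)-s_J(w)|_2\le N^2\,|s_G(w)|+\frac{|w-z|}{4C}.$$

*Proof.* Put $e=2n\gamma|w-z|$. By (6), some $z'\in y+V$ has $|s_J(z')-s_J(w)|_2\le e$. Since $s_G(z_G)$ is orthogonal to $A_GV$, we have $|A_G(z'-z_G)|_2\le|s_G(z')|_2$. Hence

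$$|s_J(z_G)-s_J(z')|_2\le N|s_G(z')|_2\le N\big(\sqrt m\,|s_G(w)|+e\big).$$

Add $e$ to this, and use $(N+1)n\le N^2$. ∎

A *state* is a triple $(y,\rho,J)$, with $\rho>0$, such that

$$r(y)\le\rho/K^2,\qquad |s_i(y)|\ge\rho\quad(i\notin J).\tag{7}$$

In a state, if $z$ and $w$ are within $\rho/2$ of $y$ and $r(w)<\rho/2$, then

$$r(z)\le r(w)+|s_J(z)-s_J(w)|.\tag{8}$$

Indeed, for $i\notin J$ the function $s_i$ has constant sign and absolute value at least $\rho/2$ within $\rho/2$ of $y$. Its value at $w$ shows that the sign is positive. So only the rows in $J$ contribute to $r(z)$.

Call $G$ *admissible* if it represents $J$ and $|s_G(y)|\le2\rho/K$. A *round* starts from a state and has three steps.

1. If $r(y)=0$, return $y$. Otherwise find $T$ and $V$ by lemma 2, and choose a set $G\subset J$.
2. If $G$ is admissible, put $z=z_G$, $t=r(z)$ and $\rho'=t/K$, and return $z$ if $t=0$. If $G$ is not admissible, put $z=y$, $t=r(y)$ and $\rho'=\rho/K$.
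3. Apply lemma 1 to $z$ and $t$, with $R=C$ and $\eta=K^{-3}$. If it reports $d(z)>Ct$, stop with failure. Otherwise call its output $y'$, and put $J'=\{i\in J:\ |s_i(y')|<\rho'\}$.

Failure shows that $C$ is not an error constant.

**Lemma 4.** *The points $z$ and $y'$ of a round are within $\rho/2$ of $y$. If the round neither returns nor fails, then:*

*(i) $(y',\rho',J')$ is a state, and $\rho'\le\rho/K$;*

*(ii) if $G$ is not admissible, $J'$ contains no set $G'$ with $|s_{G'}(y)|>2\rho/K$;*

*(iii) if $G$ is admissible, $J'$ contains no admissible set $G'$ with $r(z_{G'})\ge r(z_G)$.*

*Proof.* Let $G'$ be any admissible set. Lemma 3, with both of its points taken to be $y$, gives $|s_J(z_{G'})-s_J(y)|_2\le2N^2\rho/K$. By (5), and then by (8),

$$|z_{G'}-y|\le\frac{4N^2\rho}{\gamma K}=\frac\rho4,\qquad r(z_{G'})\le\frac{3N^2\rho}{K}\le\frac{\rho}{4C}.\tag{9}$$

If $G$ is admissible, it follows that $|y'-z|\le Ct\le\rho/4$ and $\rho'\le\rho/K$. If $G$ is not admissible, then $|y'-y|\le C\rho/K^2\le\rho/K$. In both cases $|y'-y|\le\rho/2$ and $r(y')\le t/K^3\le\rho'/K^2$. For $i\notin J$ we have $|s_i(y')|\ge\rho/2\ge\rho'$. This proves the first assertion and (i).

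In (ii), some $i\in G'$ has $|s_i(y)|>2\rho/K$. Then $|s_i(y')|>\rho/K=\rho'$, so $i\notin J'$.

For (iii), suppose that $G'$ is admissible and $G'\subset J'$. Then $|s_{G'}(y')|\le t/K$. Apply (8) and lemma 3 with $w=y'$, recalling that $z\in y+V$ and $|y'-z|\le Ct$. We obtain

$$r(z_{G'})\le\frac t{K^3}+\frac{N^2t}{K}+\frac t4<t=r(z_G).\qquad∎$$

**Proof of the theorem.** We may assume $r(x)>0$. Apply lemma 1 to $x$, with $t=r(x)$, $R=C$ and $\eta=\varepsilon/K^2$. Unless it fails, it gives a state with

$$|y-x|\le d(x),\qquad\rho=\varepsilon r(x),\qquad J=\{1,\dots,m\}.$$

Perform rounds from this state. By lemma 4, their total displacement is at most

$$\tfrac12\varepsilon r(x)\,(1+K^{-1}+K^{-2}+\cdots)\le\varepsilon\,d(x).$$

So any point returned is a solution with the required property, whatever the value of $C$.

We try $C=2,4,8,\dots$ in turn, starting again after each failure. No failure occurs once $C\ge c$. A round costs $m$ times a polynomial in $n$ and $\log(NC)$. (To test whether $G$ represents $J$ is to test a matrix of order at most $n$ for semidefiniteness.) It remains to choose $G$ and to count the rounds for each $C$.

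*(a)* Always take $G=J$. By (ii) or (iii) of lemma 4, each round that does not stop makes $J$ smaller. When $J$ is empty, (7) forces $r(y)=0$. Hence lemma 1 is used at most $m+1$ times for each $C$.

Suppose the data are rational. Then $z$ is an affine function of $y$, with coefficients obtained from $b$ and a submatrix of $A$ by solving one linear system. The number $t$ is a coordinate of $Az-b$, and $y'=z+tu$, where $u$ has length polynomial in $n$ and $\log(NC)$. Thus a round applies to $y$ an affine map whose coefficients have polynomially bounded length, and $\rho'$ is $t/K$ or $\rho/K$. A composition of at most $m+1$ such maps has polynomial length. This proves the last assertion of the theorem.

*(b)* Let $M$ be the submatrix of $A$ with rows $J$ and columns $T$. Put $k=|T|$ and $B=M^{\mathsf T}M$. Choose $G$ among the $k$-element subsets of $J$ with probability

$$\pi(G)=\det(M_G)^2/\det B.$$

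These numbers sum to 1 by the Cauchy–Binet formula. This is volume sampling, and the next two paragraphs recall known facts about it.¹¹

To draw $G$, give the rows of $M$ the inner product with matrix $B^{-1}$. Draw $k$ rows in succession, each with probability proportional to its squared distance from the span of those already drawn. After $j$ draws these squared distances sum to $k-j$, so each ordering of $G$ has probability $\pi(G)/k!$. The expected cost is $O(mn^2)$, since a biased coin can be simulated with two fair tosses on average.

By Cramer's rule, each entry of $MM_G^{-1}$ outside the rows $G$ equals $\pm\det M_{G'}/\det M_G$, where $G'$ differs from $G$ in one element. Hence the expected sum of the squares of all the entries is at most $k+k(|J|-k)\le mn\le N^2/4$. By Markov's inequality, $G$ represents $J$ with probability at least $3/4$.

Divide the representing sets into the admissible ones and the others. One of these two classes has probability at least $3/8$. If the inadmissible class does, call the round *good* when $G$ belongs to it. Otherwise call the round good when $G$ is admissible and $r(z_G)$ is at most a median of this quantity, under $\pi$ conditioned on the admissible class. Whatever the earlier choices, a round is good with probability at least $3/16$.

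Consider a good round that does not stop. By (ii) or (iii) of lemma 4, the sets not contained in $J'$ have total probability at least $3/16$. With $B'=M_{J'}^{\mathsf T}M_{J'}$, the Cauchy–Binet formula gives

$$\det B'\le\tfrac{13}{16}\det B.\tag{10}$$

Since $T$ changes from round to round, we measure progress by

$$\Phi(J)=\det(A_J^{\mathsf T}A_J+\mu I),\qquad\mu=\gamma^2/(64n^2).$$

By (5), $\mu I\preceq B/(16n)$. The eigenvalues $\theta_1,\dots,\theta_k$ of $B^{-1}B'$ lie in $[0,1]$, so (10) yields

$$\frac{\det(B'+\mu I)}{\det(B+\mu I)}\le\prod_{j}\Big(\theta_j+\frac1{16n}\Big)\le\frac{13}{16}+\Big(1+\frac1{16n}\Big)^n-1<\frac9{10}.$$

Now $\Phi(J)$ is $\det(B+\mu I)$ times the determinant of the Schur complement of that block. Schur complements of positive definite matrices are monotone in the semidefinite order. Hence $\Phi(J')\le\frac9{10}\Phi(J)$.

In no round does $\Phi$ increase, and always $\mu^n\le\Phi\le(m+\mu)^n$. So there are $O(n\log(NC))$ good rounds at most, and the expected number of all rounds has the same order. This proves (b). ∎

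## 3. Other norms and other systems

The dependence on $\varepsilon$ would be hard to remove. Let $H$ be any matrix whose rows satisfy (2), and consider the system

$$H_i\cdot u+2\le\xi,\qquad-1\le u_j\le1$$

in the unknowns $(u,\xi)$. After division by 2 it has the error constant 4, as one sees by moving $u$ into the cube and then raising $\xi$. Its distance from the origin is less than 2 exactly when $Hu<0$ is solvable. So a count polynomial in $m$, $n$ and $\log c$ for $\varepsilon=0$ would decide every strict homogeneous system in a number of operations polynomial in the dimensions alone. That is a form of Smale's ninth problem.

The method does extend in three directions.

*Case I.* Other norms are used.

*Case II.* A linear function is to be minimized on $\Omega$.

*Case III.* The solution set is a union of polyhedra.

Case I needs only a change in the first use of lemma 1. Let $F$ be $|\cdot|_1$ or $|\cdot|_2$, and let $d_F$ be the corresponding distance to $\Omega$, so that $d\le d_F\le nd$. Take $R=nC$ and minimize $F(u)$ subject to (4). This is a linear or convex quadratic program with short rational coefficients, and is solvable in polynomial time.¹² Declare failure if (4) is inconsistent or the minimum exceeds $R$. Neither happens when $C\ge c$, and in the absence of failure $F(y-x)\le d_F(x)$. Using $\varepsilon/n$ in place of $\varepsilon$ throughout, we obtain

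$$F(x-x_0)\le(1+\varepsilon)\,d_F(x).$$

Suppose, then, that Hoffman's inequality holds with a constant $c'$ for any choice among the three norms on either side. Then $\max\{1,mc'\}$ is an error constant. So that inequality is realized within the factor $1+\varepsilon$ in a number of operations polynomial in $m$, $n$ and $\log((2+c')/\varepsilon)$.

Distance may also be measured between slack vectors. Suppose that $\bar c\ge1$ and

$$\min_{p\in\Omega}|A(y-p)|\le\bar c\,r(y)\quad\text{for all }y.$$

By the Gram–Schmidt process, compute a matrix $Q=AU$ whose columns are orthogonal, have maximum norm 1, and span the column space of $A$. Then $|w|\le\sqrt m\,|Qw|$ for all $w$. So the system $Qw/n\le b/n$ satisfies (2) and has the error constant $n\sqrt m\,\bar c$. Hence a solution $Uw$ of (1) is found in a number of operations polynomial in $m$, $n$ and $\log\bar c$.

Since $\bar c=\sqrt m\,\bar\chi(A)$ is always valid,⁶ this includes polynomial solvability in terms of $\log\bar\chi(A)$. The version for the best row scaling follows by first applying the rescaling of Dadush, Huiberts, Natura and Végh.⁵

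There is no bound in the opposite direction. Take the four inequalities of a rectangle in the plane, with rows $\pm e_1,\pm e_2$. Adjoin two inequalities valid on it, with rows $A_5=\frac12(1,\alpha)$ and $A_6=\frac12(\alpha,1)$, where $0<\alpha<1$. Then $c=1$, while

$$e_2=(2A_5-e_1)/\alpha,\qquad e_1=(2A_6-e_2)/\alpha.$$

The number $\bar\chi$ bounds the coefficients that express any row in any basis of rows. The coefficient of $e_1$ in the first formula and that of $e_2$ in the second have product $\alpha^{-2}$, and scaling the rows does not change this product. So $\bar\chi\ge1/\alpha$ under every scaling.

## 4. Case II

Let the minimum of $g\cdot x$ subject to (1) be a finite number $v$, where (2) holds and $|g|_1\le1$. An optimal dual solution is a vector $\lambda\ge0$ with $g\cdot y-v=\lambda\cdot s(y)$ for all $y$. Theorem 1 does not apply directly to the optimal set, because $v$ is unknown.

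**Theorem 2.** *Suppose we are given an integer $c$ that is an error constant of the system $Ax\le b$, $g\cdot x\le v$, and that some optimal dual solution has $|\lambda|_1\le c$. Then an exact optimal solution can be computed, without knowledge of $v$ or $\lambda$, in a number of operations polynomial in $m$, $n$ and $\log c$.*

*Proof.* Put $C=c^2$ and

$$r^*(y)=\max\{r(y),\ (g\cdot y-v)/c\}.$$

Every $y$ is within $Cr^*(y)$ of an optimal solution. We cannot evaluate $r^*$, but upper bounds will suffice.

Given $t>0$ with $t\ge r^*(z)$, round $g$ to $\tilde g$ as in lemma 1, and minimize $\tilde g\cdot u$ subject to (4), with $R=C$. Some optimal solution $p$ makes $(p-z)/t$ feasible for (4). So $y=z+tu$ has $g\cdot y\le v+2nCht\le v+\eta t$. Thus

$$|y-z|\le Ct,\qquad r^*(y)\le\eta t.$$

We use this in place of lemma 1, and use $r^*$ in place of $r$ in (7).

Since $-v=\lambda\cdot b\le c|b|$, we have $r^*(0)\le|b|$. If $b=0$, the origin is optimal. Otherwise start from $y=0$, $\rho=K^2|b|$ and $J=\{1,\dots,m\}$. Perform rounds with $G=J$, omitting the test in step 1 and choosing $t$ as follows.

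If $J$ is not admissible, take $t=\rho/K^2$. The proof of (i) and (ii) of lemma 4 is unchanged, and $J$ becomes smaller.

If $J$ is admissible, take $t=|s_J(z)|$, where $z=z_J$. As before, $|z-y|\le\rho/4$, and

$$t\le|s_J(y)|_2\le2N\rho/K\le\rho/(4C).$$

The inequalities outside $J$ hold at $z$, so $r(z)\le t$. Some optimal solution lies within $C\rho/K^2<\rho$ of $y$, and its slacks outside $J$ are positive. Hence $\lambda$ vanishes outside $J$, and $g\cdot z-v=\lambda\cdot s(z)\le ct$. Therefore $r^*(z)\le t$.

If $t=0$, as happens in particular when $J$ is empty, then $z$ is optimal. Otherwise the round produces a new state, as in lemma 4. Moreover $J'\ne J$, for if not, lemma 3 would give

$$t\le|s_J(y')|+N^2|s_J(y')|+\frac t4\le\frac{(1+N^2)t}{K}+\frac t4<t.$$

So there are at most $m+1$ rounds. ∎

A discounted Markov decision problem is a special case. Its inequalities are $\frac12(\delta\,p_i\cdot x-x_{j(i)})\le b_i$, where $0\le\delta<1$, each $p_i$ is a probability vector, and every index occurs as some $j(i)$. The objective is the mean of the coordinates, and the optimum $x^*$ is the least element of $\Omega$.

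If $r(x)\le\tau$, adding $2\tau/(1-\delta)$ to every coordinate gives a solution, so $x_j-x_j^*\ge-2\tau/(1-\delta)$ for all $j$. If also $g\cdot x-v\le\tau$, it follows that $|x-x^*|\le3n\tau/(1-\delta)$. Summing the coordinates of $A^{\mathsf T}\lambda=-g$ gives $|\lambda|_1=2/(1-\delta)$. Thus $c=\lceil3n/(1-\delta)\rceil$ serves for all transition probabilities and rewards. We recover, with a different polynomial, Ye's bound in terms of the dimensions and $\log(1/(1-\delta))$.¹³

## 5. Case III

Keep (2), let $\mathcal F$ be a nonempty family of sets of rows, and redefine

$$r(y)=\min_{S\in\mathcal F}|(A_Sy-b_S)^+|.$$

The zeros of $r$ form a union of polyhedra. The family may be exponentially large, provided that $r$ can be evaluated. Lemma 1 is no longer available, but any procedure that halves $r$ by a proportionate step can replace it.

**Theorem 3.** *Let $C$ be a given positive integer. Suppose that a procedure produces from any $z$ a point $y$ with*

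$$r(y)\le\tfrac12r(z),\qquad|y-z|\le\tfrac12C\,r(z).$$

*Then from any $x$ one can compute $x_0$ with $r(x_0)=0$ and $|x-x_0|\le(C+1)\,r(x)$, using $O(m\log(NC))$ calls of the procedure. With random choices, an expected number $O(n\log^2(NC))$ of calls suffices. The number of evaluations of $r$ and of further operations is polynomial in $N$ and $\log C$, in expectation in the second case.*

*Proof.* Calling the procedure $\lceil\log_2(1/\eta)\rceil$ times gives a point $y$ with $r(y)\le\eta\,r(z)$ and $|y-z|\le Cr(z)$. This replaces lemma 1. In particular it supplies a first state with $\rho=r(x)$, unless $r(x)=0$ already.

Inequality (8) remains true. To see this, take a set $S\in\mathcal F$ that attains $r(w)$, and apply the earlier argument to the rows in $S$. In the same way, $r(y)=0$ in a state with $J$ empty. Lemmas 2 to 4 and the two counts of rounds use nothing else about $r$. The rounds move the point by at most $r(x)$ in all. ∎

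For a single consistent system, Agmon's relaxation method¹⁴ is such a procedure. Projection on the most violated half space lowers the squared Euclidean distance to $\Omega$ by at least $r^2$, which is at least the fraction $1/(nc^2)$ of it. It increases the Euclidean distance to no point of $\Omega$. So $O(nc^2\log(2nc))$ projections halve $r$, and $C=\lceil4\sqrt n\,c\rceil$ will do. Given $c$, inserting our least squares steps thus makes the method finite, even when $\Omega$ has no interior.

Another special case is the complementarity problem $\min(x,Lx+q)=0$, with the minimum taken coordinatewise. Suppose that the rows of $L$ satisfy (2) and that $x\cdot Lx\ge\sigma|x|_2^2$ for a given $\sigma>0$. The function $r(x)=|\min(x,Lx+q)|$ has the form above, with $4n$ inequalities.

We recall the known error bound for this problem.¹⁵ Let $x^*$ be the solution, $\Delta=x-x^*$ and $e=\min(x,Lx+q)$. The vectors $x-e$ and $Lx+q-e$ are nonnegative and orthogonal, so $(\Delta-e)\cdot(L\Delta-e)\le0$. Hence $\sigma|\Delta|^2\le2n|e||\Delta|$, that is,

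$$|x-x^*|\le(2n/\sigma)\,r(x).\tag{11}$$

To halve $t=r(z)$, put $R=\lceil4n/\sigma\rceil$. Let $\alpha$ and $\beta$ be the vectors $z/t$ and $(Lz+q)/t$, with every entry above $R+1$ lowered to $R+1$. Round $\alpha$, $\beta$ and $L$ toward zero to multiples of $h$, the largest power of $1/2$ not exceeding $1/(4nR)$. The rounded matrix satisfies our hypotheses with $\sigma/2$ in place of $\sigma$. So

$$\min(\tilde\alpha+u,\ \tilde\beta+\tilde Lu)=0$$

can be solved as a convex quadratic program with short rational coefficients,¹² and (11) gives $|u|\le R$. Then $|\min(\alpha+u,\ \beta+Lu)|\le(nR+1)h\le\frac12$. An entry that was lowered contributes a term at least 1, so restoring it does not affect the minimum. Thus $r(z+tu)\le t/2$, and theorem 3 applies with $C=2R$. The exact solution is therefore found, for real $L$ and $q$, in a number of operations polynomial in $n$ and $\log(1/\sigma)$.

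---

¹ A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952), 263–265.

² Y. Ye, On the finite convergence of interior-point algorithms for linear programming, Math. Programming 57 (1992). A. Gleixner and D. E. Steffy, Linear programming using limited-precision oracles, Math. Programming 183 (2020).

³ É. Tardos, A strongly polynomial algorithm to solve combinatorial linear programs, Oper. Res. 34 (1986), 250–256.

⁴ S. A. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, Math. Programming 74 (1996), 79–120.

⁵ J. Ho and L. Tunçel, Reconciliation of various complexity and condition measures for linear programming problems and a generalization of Tardos' theorem, in Foundations of Computational Mathematics, World Scientific, 2002. D. Dadush, B. Natura and L. A. Végh, Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers, FOCS 2020. D. Dadush, S. Huiberts, B. Natura and L. A. Végh, A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix, STOC 2020. The last paper finds, in strongly polynomial time, a scaling for which $\bar\chi$ is at most $m$ times the cube of its infimum over all scalings.

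⁶ J. F. Peña, J. C. Vera and L. F. Zuluaga, Equivalence and invariance of the chi and Hoffman constants of a matrix, arXiv:1905.06366, Corollary 1. The norms there are Euclidean, and both constants depend only on the column space.

⁷ X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. A. Végh, Interior point methods are not worse than simplex, FOCS 2022.

⁸ K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, J. ACM 42 (1995).

⁹ M. Gu and S. C. Eisenstat, Efficient algorithms for computing a strong rank-revealing QR factorization, SIAM J. Sci. Comput. 17 (1996).

¹⁰ M. Grötschel, L. Lovász and A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988, Theorem 6.4.9. A rational linear program is solved exactly with a number of steps and of separation calls polynomial in the number of unknowns, the length of the objective and the greatest length of a single inequality.

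¹¹ For the sampler, see J. B. Hough, M. Krishnapur, Y. Peres and B. Virág, Determinantal processes and independence, Probab. Surveys 3 (2006). For the expectation, see H. Avron and C. Boutsidis, Faster subset selection for matrices and applications, SIAM J. Matrix Anal. Appl. 34 (2013).

¹² M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan, Polynomial solvability of convex quadratic programming, Soviet Math. Dokl. 20 (1979). A convex quadratic program with rational data is solved exactly in time polynomial in its length.

¹³ Y. Ye, A new complexity result on solving the Markov decision problem, Math. Oper. Res. 30 (2005).

¹⁴ S. Agmon, The relaxation method for linear inequalities, Canad. J. Math. 6 (1954).

¹⁵ R. Mathias and J.-S. Pang, Error bounds for the linear complementarity problem with a P-matrix, Linear Algebra Appl. 132 (1990). For strictly convex quadratic programs with integral matrices, a count depending only on the length of the matrices is due to F. Granot and J. Skorin-Kapov, Math. Programming 46 (1990).
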